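# Double-Sided Regression from Few Entries in Every Schatten Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given $A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{m\times d_1}$ and $R\in\mathbb R^{d_2\times n}$, the middle factor $Z$ of a CUR decomposition should make $A-CZR$ small. Luan and Zhao proved that $O(d_1^2d_2^2\epsilon^{-2})$ entries of $A$ give a $(1+\epsilon)$-optimal $Z$ in the Frobenius norm, and optimal active regression needs only $O(d_1d_2/\epsilon)$. We extend their theorem to every Schatten $p$-norm, including the nuclear and spectral norms. For square matrices we determine, up to logarithmic factors, how many entries are needed to approximate $C^+AR^+$ in each of these norms. We also show that a $(1+\epsilon)$-optimal $Z$ can be found from a sublinear number of entries for every $p$. For $p<2$ the cost has a sharp threshold. In the nuclear norm, with $m=n$ and $d_1=d_2=d$, every fixed approximation factor above $2/\sqrt3$ costs $\Theta(d^2)$ entries, and every fixed factor in $(1,2/\sqrt3)$ costs $\Theta(nd)$.**

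***Index Terms*—CUR Decomposition, Sublinear Algorithm, Schatten Norm, Query Complexity.**

## I. Introduction

A CUR decomposition compresses a large matrix $A$ into a few columns $C$, a few rows $R$, and a small middle factor. The standard middle factor is $Z_{opt}=C^+AR^+$, which minimizes the Frobenius error but depends on all of $A$. Luan and Zhao [14, Thm. 2] showed that, for arbitrary $C$ and $R$, a sample of $O(d_1^2d_2^2\epsilon^{-2})$ entries gives a $(1+\epsilon)$-optimal factor with probability $0.7$. The active regression method of Chen and Price [3] lowers the count to the optimal $O(d_1d_2/\epsilon)$.

CUR approximations are also judged in other norms, most often the spectral norm, and converting a Frobenius guarantee to these norms loses polynomial factors. We therefore work directly with the Schatten norm $\|\cdot\|_p$, the $\ell_p$ norm of the singular values. Let $\mathrm{OPT}_p=\min_Z\|A-CZR\|_p$. We consider two goals:

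$$\|C(Z-Z_{opt})R\|_p\le\epsilon\,\mathrm{OPT}_p,\tag{1}$$

$$\|A-CZR\|_p\le(1+\epsilon)\,\mathrm{OPT}_p.\tag{2}$$

For $p=2$ they are equivalent after a change of $\epsilon$, by the Pythagorean theorem. For other $p$ they differ.

**Approximating $Z_{opt}$.** Theorem 2 achieves (1) with non-adaptive sampling, and Theorem 4 gives a lower bound that also holds for adaptive algorithms. The table shows the number of entries for $m=n$, $d_1=d_2=d$ and constant success probability. All counts are capped at $n^2$.

| Norm | From [3], [9] by norm conversion | Theorem 2 | Lower bound |
|---|---|---|---|
| nuclear | $d^3/\epsilon^2$ | $d^2\log^3(1/\epsilon)/\epsilon^2$ | $d^2/\epsilon^2$ |
| $1<p<2$ | $d^{1+2/p}/\epsilon^2$ | $d^2\log^3(1/\epsilon)/\epsilon^2$ | $d^2/\epsilon^2$ |
| Frobenius | $d^2/\epsilon^2$ | $d^2/\epsilon^2$ | $d^2/\epsilon^2$ |
| $2<p<\infty$ | $d^2n^{1-2/p}/\epsilon^2$ | $\tilde O(d^2(n/d)^{1-2/p}/\epsilon^2)$ | $d^2(n/d)^{1-2/p}/\epsilon^2$ |
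| spectral | $nd^2/\epsilon^2$ | $\tilde O(nd/\epsilon^2)$ | $nd/\epsilon^2$ |

The Frobenius row is known. In every other row we save a factor $d^{|1-2/p|}$, up to logarithms.

**Approximating the minimum.** Guarantee (1) gives the approximation factor $\kappa_p+\epsilon$, for a constant $\kappa_p\le2/\sqrt3$ defined in Section III. Theorem 3 achieves (2) by adaptive sampling. For fixed $d$ and $\epsilon$ it reads $o(n^2)$ entries for every $p\in[1,\infty]$. For $p<2$ it reads $O(nd)$ entries at fixed $\epsilon$, and this is necessary for any factor below $\kappa_p$.

## II. Related Work

The Frobenius problem is a regression with a Kronecker product design. Diao et al. [8] and Fahrbach, Fu and Ghadiri [10] solve it quickly by leverage score sampling, and Ye et al. [23] by two-sided sketching. Chen and Price [3] and Dolbeault and Chkifa [9] attain the optimal number of samples for general designs. Musco et al. [17] treat entrywise $\ell_p$ losses, which differ from Schatten norms.

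With full access to $A$, the spectral problem has a classical solution [7], and Wang, Li and Lim [22] give an iterative method for all Schatten norms. For one-sided regression, Cohen, Nelson and Woodruff [6] obtain spectral bounds with an added Frobenius term. Bakshi, Chepurko and Woodruff [1] solve a special case of spectral regression by sampling, and Chi and Ipsen [5] prove Schatten-norm perturbation bounds. We know of no earlier tight entry bounds for (1), or sublinear bounds for (2), for arbitrary inputs and $p\ne2$.

Our proofs adapt several existing ideas:

- Repeated Monte Carlo correction of a residual appears in Krieg [12].
- Our estimator for $p<2$ is a randomized form of Smolyak's construction [19].
- At $p=\infty$ our sampling probabilities are sums of leverage scores, as in matrix completion [4].
- Combining estimates by a median goes back to [18]. Minsker studied geometric medians in Banach spaces [15] and spectral-norm estimation from second moments [16].
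- Theorem 3 uses an inexact block Lanczos process [11] and a layered sampling scheme similar to that of Bravyi et al. [2].

## III. Notations

We write $|x|$ for the Euclidean norm and $\sigma_j$ for the $j$-th largest singular value. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the nuclear, Frobenius and spectral norms. The dilation $\tilde B=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}$ has nonzero eigenvalues $\pm\sigma_j(B)$. Put

$$d=\max(d_1,d_2),\quad N=m+n,\quad \rho=\max(m/d_1,\,n/d_2),\quad\alpha=\max(0,\,1-2/p).$$

We may assume that $C$ and $R$ have ranks $d_1$ and $d_2$, since our upper bounds are nondecreasing in these parameters. Let $U$ and $V$ have orthonormal columns spanning the ranges of $C$ and $R^\top$. Their rows are $u_i^\top$ and $v_j^\top$, with leverage scores $\ell_i=|u_i|^2$ and $r_j=|v_j|^2$. A matrix $X$ corresponds to $Z=(C^+U)X(V^\top R^+)$, for which $CZR=UXV^\top$. The factor $Z_{opt}$ corresponds to $X_*=U^\top AV$, and we set $E=A-UX_*V^\top$.

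For a $2\times2$ block matrix $T$, let $T^\circ$ be $T$ with its upper left block set to zero. Define $\kappa_p=\sup_{T\neq0}\|T^\circ\|_p/\|T\|_p$, over all block sizes.

We measure a random matrix $B$ by

$$\nu_p(B)=\begin{cases}(\mathbb E\|B\|_p^p)^{1/p},&p\le2,\\[2pt] \max\big(\|\mathbb EBB^\top\|_{p/2},\ \|\mathbb EB^\top B\|_{p/2}\big)^{1/2},&p\ge2.\end{cases}$$

The two formulas agree at $p=2$, and both equal $\|B\|_p$ for deterministic $B$. Both satisfy the triangle inequality. For the second, note that $\|\mathbb EBB^\top\|_{p/2}^{1/2}$ is the supremum of the seminorms $(\mathbb E\|G^{1/2}B\|_2^2)^{1/2}$ over $G\succeq0$ in the dual unit ball. Also $\nu_p(UXV^\top)=\nu_p(X)$, and $\nu_p\le\nu_2$ for $p\ge2$.

## IV. Theoretical Results

### A. Randomized Algorithm for Double-Sided Regression

The algorithm is built from a random linear map $\Phi_{p,\eta}$ that estimates $U^\top BV$ to accuracy $\eta\in(0,1]$.

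For $p\ge2$, let

$$w_{ij}=\ell_i^{2/p}r_j+\ell_ir_j^{2/p},\qquad w=\sum_{i,j}w_{ij},$$

with $0^0=1$. Draw $s=\lceil w/\eta^2\rceil$ independent pairs $(i_t,j_t)$ with probabilities $w_{ij}/w$, and set

$$\Phi_{p,\eta}(B)=\frac ws\sum_{t=1}^s\frac{B_{i_tj_t}}{w_{i_tj_t}}\,u_{i_t}v_{j_t}^\top.\tag{3}$$

At $p=2$ this is the distribution of [14].

For $p<2$ we sample submatrices, so that a low-rank residual causes a low-rank error. For $l\ge0$, draw $2^ld_1$ independent indices $i_t$ with probabilities $\ell_i/d_1$, and let

$$S_l=\sum_t\frac{u_{i_t}e_{i_t}^\top}{2^l\ell_{i_t}},\qquad S_{-1}=0.$$

Define $S'_l$ from $V$ in the same way, with all draws independent. Let $J$ be the least nonnegative integer with $3(J+1)2^{-J/2}\le\eta$, and set

$$\Phi_{p,\eta}(B)=\sum_{l=0}^J(S_l-S_{l-1})\,B\,(S'_{J-l})^\top.\tag{4}$$

To *refine* $X$ with $\Phi$ means to replace it by $X+\Phi(A-UXV^\top)$, using fresh randomness.

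**Algorithm 1.** Input: $A,C,R$, $p\in[1,\infty]$, and $\epsilon,\delta\in(0,1/2]$.

1. Set $\tau=\lceil100\log_2(1/\delta)\rceil$ if $p\le2$, and $\tau=\lceil100\log_2(2d/\delta)\rceil$ if $p>2$.
2. Independently for $t=1,\dots,\tau$:
   - Draw $L$ for $U$ and, independently, $L'$ for $V$, as in Theorem 1 below. Set $X=LAL'^\top$.
   - If $p>2$, refine once with $\Phi_{2,\rho^{-\alpha/2}}$, then $\lceil\log_2(10\sqrt d)\rceil$ times with $\Phi_{p,1/2}$.
   - Refine once with $\Phi_{p,\epsilon/1500}$, and call the result $Y_t$.
3. If $p\le2$, let $M$ be the $Y_t$ at the center of the smallest $\|\cdot\|_p$-ball containing more than half of $Y_1,\dots,Y_\tau$. If $p>2$, let $M$ minimize $\sum_t\|M-Y_t\|_1$.
4. Return $Z=(C^+U)M(V^\top R^+)$.

### B. Guarantee for Algorithm 1

The starting estimate comes from the following known result.

**Theorem 1** ([9, Thm. 1.1, Eq. (1)], with oversampling ratio $16$). *Let $U\in\mathbb R^{m\times k}$ have orthonormal columns. There is a random weighted least squares operator $L\in\mathbb R^{k\times m}$, drawn using only $U$ and having fewer than $16k$ nonzero columns, such that $\mathbb E|y-ULy|^2\le9\,|y-UU^\top y|^2$ for all $y\in\mathbb R^m$.*

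It follows that $LU=I$ almost surely and that $\mathbb E|Ly-U^\top y|^2\le8|y-UU^\top y|^2$. Hence $(\mathbb E|Ly|^2)^{1/2}\le|U^\top y|+\sqrt8\,|y-UU^\top y|\le3|y|$, that is,

$$\mathbb EL^\top L\preceq9I.\tag{5}$$

**Theorem 2.** *For all $A,C,R$ and $p\in[1,\infty]$, the output of Algorithm 1 satisfies (1) with probability at least $1-\delta$. The algorithm reads $O(d_1d_2\,\rho^\alpha\epsilon^{-2}\Lambda)$ entries of $A$, at positions chosen without looking at $A$, where*

$$\Lambda=\begin{cases}\log^3(1/\epsilon)\log(1/\delta),&p<2,\\ \log(1/\delta),&p=2,\\ (1+\epsilon^2\log d)\log(d/\delta),&p>2.\end{cases}$$

*The implied constant is absolute. When (1) holds, $\|A-CZR\|_p\le(\kappa_p+\epsilon)\mathrm{OPT}_p$, and for $p=2$ the factor is at most $\sqrt{1+\epsilon^2}$.*

We need three lemmas. The value $2/\sqrt3$ in the first is a known Schur multiplier norm [13]. We include the short proof.

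**Lemma 1.** *We have $\|E\|_p\le\kappa_p\mathrm{OPT}_p$. Moreover $\kappa_2=1$, $\kappa_1=\kappa_\infty=2/\sqrt3$, and $1<\kappa_p\le2/\sqrt3$ for $p\ne2$.*

*Proof.* In orthonormal bases extending $U$ and $V$, we have $E=(A-UXV^\top)^\circ$ for every $X$. This gives the first claim, and $\kappa_2=1$ is clear.

Take unit vectors $a_1,b_2,a_2,b_1\in\mathbb R^2$ at angles $0^\circ,30^\circ,60^\circ,90^\circ$. The blocks of $T^\circ$ are $\frac2{\sqrt3}\langle a_i,b_j\rangle T_{ij}$. Thus $T^\circ=\frac2{\sqrt3}F_a^\top(I_2\otimes T)F_b$, where $F_a(x_1,x_2)=a_1\otimes(x_1,0)+a_2\otimes(0,x_2)$ and the analogous $F_b$ are isometries. So $\kappa_\infty\le2/\sqrt3$, also for complex matrices. The map $T\mapsto T^\circ$ is self-adjoint, so $\kappa_1=\kappa_\infty$, and interpolation bounds every $\kappa_p$.

Let $T_z=\begin{bmatrix}z&\sqrt2\\ \sqrt2&1\end{bmatrix}$. Then $\|T_{-1}\|_\infty=\sqrt3$ and $\|T_0\|_\infty=2$, so $\kappa_\infty=2/\sqrt3$. The eigenvalues $2$ and $-1$ of $T_0$ have derivatives $1/3$ and $2/3$ in $z$. Hence $\|T_z\|_p^p$ has derivative $p(2^{p-1}-2)/3$ at $z=0$. This is nonzero for $p\ne2$, so $\kappa_p>1$. □

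**Lemma 2.** *If the random matrix $B$ is independent of $\Phi_{p,\eta}$, then*

$$\nu_p\big(\Phi_{p,\eta}(B)-U^\top BV\big)\le\eta\,\nu_p(B).$$

*The map reads $O(d_1d_2\rho^\alpha\eta^{-2})$ entries if $p\ge2$, and $O(d_1d_2\eta^{-2}\log^3(2/\eta))$ entries if $p<2$.*

*Proof.* Write $\Delta=\Phi_{p,\eta}(B)-U^\top BV$.

Let $p\ge2$. By concavity, $\sum_i\ell_i^{2/p}\le d_1(m/d_1)^\alpha$, and similarly for the $r_j$. So $w\le2d_1d_2\rho^\alpha$, which gives the count. Given $B$, the estimator (3) is unbiased and has independent terms. With $b_i=(\mathbb EBB^\top)_{ii}$, it follows that

$$\mathbb E\Delta\Delta^\top\preceq\frac ws\sum_{\ell_ir_j>0}\frac{\mathbb EB_{ij}^2\;r_j}{w_{ij}}\,u_iu_i^\top\preceq\eta^2\sum_{\ell_i>0}b_i\ell_i^{-2/p}u_iu_i^\top=\eta^2\,U^\top DU,$$

where $D$ is diagonal with $D_{ii}=b_i\ell_i^{-2/p}$ if $\ell_i>0$, and $D_{ii}=0$ otherwise. For $q=p/2<\infty$, two uses of Jensen's inequality give

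$$\operatorname{tr}(U^\top DU)^q\le\operatorname{tr}(U^\top D^qU)\le\sum_ib_i^q\le\operatorname{tr}(\mathbb EBB^\top)^q.$$

For $p=\infty$, we have $\|U^\top DU\|_\infty\le\max_ib_i\le\|\mathbb EBB^\top\|_\infty$. The bound on $\mathbb E\Delta^\top\Delta$ is symmetric and uses the other summand of $w_{ij}$.

Now let $p\le2$. The function $G\mapsto\operatorname{tr}G^{p/2}$ is concave and increasing on positive semidefinite matrices. Applying this to $B^\top K^\top KB$ shows that, for $K$ independent of $B$,

$$\mathbb EK^\top K\preceq\beta^2I\quad\Longrightarrow\quad\nu_p(KB)\le\beta\,\nu_p(B).\tag{6}$$

The transposed statement covers multiplication on the right.

We have $\mathbb ES_l=U^\top$. Adding the variances of the $2^ld_1$ terms gives $\mathbb E|(S_l-U^\top)y|^2\le2^{-l}|y|^2$. Hence $\mathbb E|(S_l-S_{l-1})y|^2\le3\cdot2^{-l}|y|^2$ for all $l\ge0$. Telescoping (4) gives

$$\Delta=(S_J-U^\top)BV+\sum_{l=0}^J(S_l-S_{l-1})\,B\,(S'_{J-l}-V^\top)^\top.$$

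By (6), $\nu_p(\Delta)\le(1+\sqrt3(J+1))2^{-J/2}\nu_p(B)\le\eta\,\nu_p(B)$. The map reads $O((J+1)2^Jd_1d_2)$ entries, and minimality of $J$ gives $2^J=O(\eta^{-2}\log^2(2/\eta))$. □

For $p>2$, a small $\nu_p$ does not by itself make the $p$-norm small, because rare samples can be very large. The median in Step 3 removes their effect.

**Lemma 3.** *Let $Y_1,\dots,Y_\tau\in\mathbb R^{d_1\times d_2}$ be i.i.d. with finite second moments, let $X_*$ be fixed, and let $\tau\ge100\log_2(2d/\delta)$. With probability at least $1-\delta$, every minimizer $M$ of $\sum_t\|M-Y_t\|_1$ satisfies*

$$\|M-X_*\|_p\le400\,\nu_p(Y_1-X_*)\qquad\text{for all }p\in[2,\infty].$$

*Proof.* Translate so that $X_*=0$, and put $\Sigma=\mathbb E\tilde Y_1^2$.

*Step 1: isolate the large directions.* For $a\in\mathbb Z$, let $Q_a$ be the spectral projection of $\Sigma$ for $(4^{a-1},4^a]$. Let $P_{t,a}\preceq Q_a$ be the spectral projection of $Q_a\tilde Y_t^2Q_a$ for $(600\cdot4^a,\infty)$. Then $P_{t,a}\preceq Q_a\tilde Y_t^2Q_a/(600\cdot4^a)$. So $P_t=\sum_aP_{t,a}$ is an orthogonal projection with $\mathbb EP_t\preceq I/600$.

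We use the matrix Chernoff bound [21, Thm. 1.1]. For independent $k\times k$ matrices $0\preceq P_t\preceq I$ with $\sum_t\mathbb EP_t\preceq\mu I$, it gives $\Pr(\|\sum_tP_t\|_\infty\ge\theta)\le k(e\mu/\theta)^\theta$ for $\theta\ge\mu$. Thus, except with probability $2d(e/6)^{\tau/100}\le\delta$,

$$\frac1\tau\sum_tP_t\preceq\frac I{100}.\tag{7}$$

Almost surely $\tilde Y_t$ vanishes on $\ker\Sigma$, so

$$B_t:=\tilde Y_t(I-P_t)=\sum_a\tilde Y_t(Q_a-P_{t,a}).$$

The $a$-th summand has spectral norm at most $\sqrt{600}\,2^a$ and rank at most $\operatorname{rank}Q_a$. If $\sigma_j(\Sigma)\in(4^{b-1},4^b]$, the summands with $a>b$ have total rank less than $j$. Therefore $\sigma_j(B_t)\le\sqrt{600}\,2^{b+1}\le4\sqrt{600\,\sigma_j(\Sigma)}$. If $\sigma_j(\Sigma)=0$, then $\sigma_j(B_t)=0$. Since $\|\Sigma\|_{p/2}\le2\nu_p(Y_1)^2$, we obtain

$$\|B_t\|_p\le139\,\nu_p(Y_1).\tag{8}$$

*Step 2: use optimality.* There are subgradients $G_t$ with $\|G_t\|_\infty\le1$, $\langle G_t,M-Y_t\rangle=\|M-Y_t\|_1$ and $\sum_tG_t=0$. Put $H_t=\tilde M-\tilde Y_t$. Since $\operatorname{tr}(\tilde G_tH_t)=\|H_t\|_1$, the symmetric contraction $\tilde G_t$ is the identity on the positive spectral subspace of $H_t$. Let $\Pi_t$ project onto the orthogonal complement of that subspace. Then $\tilde G_t\succeq I-2\Pi_t$, and so

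$$\frac1\tau\sum_t\Pi_t\succeq\frac I2.\tag{9}$$

Let $(x_j)$ be an orthonormal eigenbasis of $\tilde M$, with eigenvalues $\lambda_j$. For $\lambda>0$ and any $z$, we have $\lambda|\Pi_tz|\le|(H_t-\lambda I)z|$. Take $\lambda=\lambda_j>0$ and $z=(I-P_t)x_j$. Then $(H_t-\lambda_jI)z=-(\tilde M-\lambda_jI)P_tx_j-B_tx_j$, which yields

$$\lambda_j|\Pi_tx_j|\le2\lambda_j|P_tx_j|+|\tilde MP_tx_j|+|B_tx_j|.\tag{10}$$

*Step 3: sum over the eigenvectors.* Let $2\le p<\infty$ and $\Gamma=\|M\|_p^p=\sum_{\lambda_j>0}\lambda_j^p$. Apply to (10) the norm

$$f\mapsto\Big(\frac1\tau\sum_t\sum_{\lambda_j>0}\lambda_j^{p-2}f(t,j)^2\Big)^{1/2}.$$

By (9), the left side has norm at least $\sqrt{\Gamma/2}$. By (7), the first term on the right has norm at most $0.2\sqrt\Gamma$.

For the second term, use $|\lambda_j|^{p-2}\lambda_k^2\le(1-\frac2p)|\lambda_j|^p+\frac2p|\lambda_k|^p$ and the symmetry of $P_t$:

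$$\sum_j|\lambda_j|^{p-2}|\tilde MP_tx_j|^2=\sum_{j,k}|\lambda_j|^{p-2}\lambda_k^2\,(x_k^\top P_tx_j)^2\le\sum_j|\lambda_j|^p\,|P_tx_j|^2.$$

Since $\sum_j|\lambda_j|^p=2\Gamma$, (7) bounds the norm of this term by $\sqrt{0.02\,\Gamma}$.

By Hölder's inequality and $\sum_j|B_tx_j|^p\le\|B_t\|_p^p$, the third term has norm at most $\Gamma^{1/2-1/p}\max_t\|B_t\|_p$.

Together these give $0.365\,\|M\|_p\le\max_t\|B_t\|_p$, and (8) proves the claim. The event (7) does not depend on $p$, so $p=\infty$ follows by taking a limit. □

*Proof of Theorem 2.* Put $\beta=\|E\|_p\le1.16\,\mathrm{OPT}_p$. The initial error is $X-X_*=LEL'^\top$. By (5) and (6),

$$\nu_q(X-X_*)\le9\|E\|_q\qquad(1\le q\le2).$$

After a refinement the error is $\Phi(B)-U^\top BV$, where $B=E-U(X-X_*)V^\top$. So by Lemma 2, refining with $\Phi_{q,\eta}$ gives

$$\nu_q(X_{\rm new}-X_*)\le\eta\,\big(\|E\|_q+\nu_q(X-X_*)\big).\tag{11}$$

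Let $p\le2$. Then $\nu_p(Y_t-X_*)\le\epsilon\beta/150$. By Markov's inequality, each $Y_t$ is within $r=\epsilon\,\mathrm{OPT}_p/3$ of $X_*$ with probability at least $0.9$. By Hoeffding's inequality, more than half of them are, with probability at least $1-\delta$. The ball chosen in Step 3 then has radius at most $2r$ and contains one of these copies. Hence $\|M-X_*\|_p\le3r$.

Let $p>2$. We have $\|E\|_2\le m^{\alpha/2}\beta$ and $m/\rho\le d$. After the first refinement, therefore,

$$\nu_p(X-X_*)\le\nu_2(X-X_*)\le10\rho^{-\alpha/2}\|E\|_2\le10\sqrt d\,\beta.$$

By (11), the refinements with $\eta=1/2$ reduce this to at most $2\beta$, and the last one gives $\nu_p(Y_t-X_*)\le\epsilon\beta/500$. By Lemma 3, $\|M-X_*\|_p\le0.8\,\epsilon\beta\le\epsilon\,\mathrm{OPT}_p$ with probability at least $1-\delta$.

This proves (1). The entry count follows from Theorem 1 and Lemma 2. The approximation factors follow from Lemma 1 and, for $p=2$, the Pythagorean theorem. □

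**Corollary 2.1.** *With probability at least $1-\delta$, Algorithm 1 gives $\|A-CZR\|_p\le(1+\epsilon)\|A-CC^+AR^+R\|_p$.*

This follows from (1) and $\mathrm{OPT}_p\le\|E\|_p$. So any Schatten-norm CUR bound proved for the factor $C^+AR^+$, such as the spectral bound of [20], holds up to $1+\epsilon$ for our sampled factor. At constant $\epsilon$ we read at most $\tilde O(Nd)$ entries, which for $d_1=d_2$ is about the size of $C$ and $R$.

### C. Relative Error Bound on $\|A-CZR\|_p$

We now remove the factor $\kappa_p$.

**Theorem 3.** *For every $p\in[1,\infty]$ and $\epsilon\in(0,1/2]$, there is an adaptive algorithm that achieves (2) with probability at least $0.9$, for all $A,C,R$.*

*(a) If $p<\infty$, it reads $O_p\big(Nd\,(N/d)^\alpha\,\epsilon^{-3p-2}\Lambda'\big)$ entries. Here $\Lambda'$ is polylogarithmic in $1/\epsilon$ for $p\le2$, and in $N/\epsilon$ for $p>2$.*

*(b) If $p=\infty$, it reads $O\big(kN^2(d^2/N)^{1/k}\big)$ entries, where $k$ is the least even integer with $(1+\epsilon)^k\ge16/\epsilon$.*

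In both cases we first run Algorithm 1 with accuracy $1/2$ and $\delta=1/30$, obtaining $M$. Put $B=A-UMV^\top$ and $b=\|B\|_p$. On success, $b\le2\,\mathrm{OPT}_p$. The problem for $B$ has the same optimal value, and an entry of $B$ costs one entry of $A$. It remains to find a near-optimal $X$ for $B$ and return the factor corresponding to $M+X$.

*Proof of (a).* We enlarge the ranges of $U$ and $V$ until $B$ is nearly block diagonal. Let $h=\lceil(16/\epsilon)^p\rceil$, $\eta=\epsilon/(32h)$, $U_0=U$ and $V_0=V$. For $t=0,\dots,h-1$, apply Theorem 2 to $(B,U_t,I_n)$ and to $(B,I_m,V_t^\top)$, with accuracy $\eta$ and $\delta=1/(30h)$. With overall probability at least $0.9$, all calls succeed and give matrices with

$$\|F_t-U_t^\top B\|_p\le\eta b,\qquad\|G_t-BV_t\|_p\le\eta b.$$

Let $P_t=\sum_{j\le t}U_jU_j^\top$ and $Q_t=\sum_{j\le t}V_jV_j^\top$. Take $U_{t+1}$ and $V_{t+1}$ to be orthonormal bases of the ranges of $(I-P_t)G_t$ and $(I-Q_t)F_t^\top$. Each has at most $d$ columns, and calls with an empty basis are skipped. Define

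$$\beta_t=\|F_t(I-Q_t)\|_p+\|(I-P_t)G_t\|_p=\|F_tV_{t+1}\|_p+\|U_{t+1}^\top G_t\|_p.$$

The $U_t$ have mutually orthogonal ranges, and so do the $V_t$. The pinching inequality therefore gives $\sum_t\|U_t^\top BV_{t+1}\|_p^p\le b^p$ and $\sum_t\|U_{t+1}^\top BV_t\|_p^p\le b^p$. So the average of the $\beta_t$ is at most $(2h^{-1/p}+2\eta)b$.

Choose $t$ minimizing $\beta_t$, and put $P=P_t$, $Q=Q_t$ and

$$F=\sum_{j\le t}U_jF_j,\qquad G=\sum_{j\le t}G_jV_j^\top,\qquad\hat B=FQ+(I-P)B(I-Q).$$

Then

$$B-\hat B=(PB-F)+F(I-Q)+(I-P)(BQ-G)+(I-P)G.$$

By construction, $F_j(I-Q)=0$ and $(I-P)G_j=0$ for $j<t$. Hence

$$\|B-\hat B\|_p\le2h\eta b+\beta_t\le(2h^{-1/p}+4h\eta)\,b\le\tfrac\epsilon2\,\mathrm{OPT}_p.$$

The algorithm returns a minimizer $X$ of $\|FQ-UXV^\top\|_p$, which involves only known matrices. The block diagonal structure gives

$$\|\hat B-UXV^\top\|_p^p=\|FQ-UXV^\top\|_p^p+\|(I-P)B(I-Q)\|_p^p.$$

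So $X$ is optimal for $\hat B$, and $\|B-UXV^\top\|_p\le\mathrm{OPT}_p+2\|B-\hat B\|_p\le(1+\epsilon)\mathrm{OPT}_p$. Each of the $2h$ calls reads $O_p(Nd(N/d)^\alpha\eta^{-2}\Lambda')$ entries, which gives the count. □

*Proof of (b).* Let $H=\tilde B$, $W=\operatorname{diag}(U,V)$, $D=d_1+d_2$ and $\zeta=\epsilon/(16k5^k)$. We first find estimates of the moments $\mu_l=W^\top H^lW$ such that

$$\|\hat\mu_l-\mu_l\|_\infty\le\zeta b^l\qquad(1\le l\le k).\tag{12}$$

Set $q=2\big(30kD^2/(N\zeta^2)\big)^{1/k}$. Since $2^k\ge16/\epsilon$, we have $q=O((d^2/N)^{1/k})$. If $q\ge1$, read all of $A$ and solve the problem exactly.

Otherwise start from $Y_0=W$. Given $Y_{l-1}$ with rows $y_j^\top$, put $q_j=\min(1,\,qN|y_j|^2/\|Y_{l-1}\|_2^2)$, with $q_j=0$ if $y_j=0$. Form $\hat H$ by keeping each entry $H_{ij}$ independently with probability $q_j$, and dividing the kept entries by $q_j$. Set $Y_l=\hat HY_{l-1}$ and $\hat\mu_l=W^\top Y_l$.

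Given the past, $\Xi_l=Y_l-HY_{l-1}$ has independent centered rows. Row $i$ has expected squared norm

$$\sum_{j:\,y_j\ne0}H_{ij}^2|y_j|^2(q_j^{-1}-1)\le\frac{b^2\|Y_{l-1}\|_2^2}{qN}.$$

By induction, $\mathbb E\|Y_l\|_2^2\le D(2b^2/q)^l$ and $\mathbb E\,\Xi_l\Xi_l^\top\preceq\frac D{2N}(2b^2/q)^lI$. The error $\hat\mu_l-\mu_l=\sum_{j=1}^lW^\top H^{l-j}\Xi_j$ is a sum of martingale differences, so

$$\mathbb E\|\hat\mu_l-\mu_l\|_2^2\le\frac{D^2b^{2l}}{2N}\sum_{j=1}^l(2/q)^j\le\frac{D^2b^{2l}(2/q)^k}N=\frac{\zeta^2b^{2l}}{30k}.$$

Thus (12) fails with probability at most $1/30$. The expected number of entries read is at most $kqN^2$, and stopping at $30kqN^2$ adds at most $1/30$ to the failure probability. The initial call to Algorithm 1 reads $O(Nd\log^2(2d))$ entries. This is within the stated bound, because $d^2<N$ and $k\ge4$.

Next let $f(X)=\|B-UXV^\top\|_\infty$ and

$$g(X)=W^\top(H-W\tilde XW^\top)^kW.$$

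Expanding the power writes $g(X)$ as a sum of $2^k$ terms $\pm\mu_{l_0}\tilde X\mu_{l_1}\cdots\tilde X\mu_{l_r}$, with $l_0+\dots+l_r=k-r$ and $\mu_0=I$. Let $\hat g$ be the same expression in the $\hat\mu_l$, with $\hat\mu_0=I$. We have $\|X\|_\infty\le b+f(X)$ and $b\le2f(X)$. So (12) gives, for all $X$,

$$\|\hat g(X)-g(X)\|_\infty\le\big((1+\zeta)^k-1\big)(b+\|X\|_\infty)^k\le\tfrac\epsilon8f(X)^k.\tag{13}$$

In particular, a minimizer $X'$ of $f$ has $\|\hat g(X')\|_\infty\le2\,\mathrm{OPT}_\infty^k$.

Suppose $f(X)>(1+\epsilon)\mathrm{OPT}_\infty$. Let $x$ be a unit eigenvector of $H-W\tilde XW^\top$ with eigenvalue $f(X)$. Since $\|X-X'\|_\infty\le2f(X)$,

$$\tfrac\epsilon2f(X)\le f(X)-\mathrm{OPT}_\infty\le x^\top W(\tilde X'-\tilde X)W^\top x\le2f(X)\,|W^\top x|^2.$$

As $k$ is even, $g(X)\succeq f(X)^kW^\top xx^\top W$, and so $\|g(X)\|_\infty\ge\frac\epsilon4f(X)^k$. By (13) and the choice of $k$,

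$$\|\hat g(X)\|_\infty\ge\tfrac\epsilon8f(X)^k>2\,\mathrm{OPT}_\infty^k.$$

Hence the known function $\|\hat g(X)\|_\infty$ attains its minimum, and every minimizer has $f(X)\le(1+\epsilon)\mathrm{OPT}_\infty$. The algorithm returns one. □

### D. Algorithm Complexity

We count arithmetic operations. Computing $U$ and $V$ costs $O(Nd^2)$.

The sampler of Theorem 1 [9, Alg. 3.1] takes $O(d)$ expected iterations. Each forms a positive definite matrix $G$ in $O(d^3)$ time and draws $i$ with probability proportional to $u_i^\top Gu_i$. To make this draw, factor $G=FF^\top$, pick a column $f$ with probability proportional to $|f|^2$, and pick $i$ with probability proportional to $(Uf)_i^2$. The expected total cost is $O(Nd^2+d^4)$.

A refinement that reads $s$ entries costs $O(Nd^2+sd)$. It forms $UX$, evaluates the residual at the sampled positions, and multiplies a sparse matrix by $U^\top$ and $V$.

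For $p\le2$ and constant $\delta$, Algorithm 1 therefore takes expected time $O(Nd^2+d^4+sd)$, where $s$ is the count in Theorem 2. When $d_1=d_2=d$, a factor $1+\epsilon$ in the Frobenius norm costs $O(Nd^2+d^4+d^3/\epsilon)$, against $O(Nd^2+d^8/\epsilon^2)$ in [14]. For $p>2$ the cost is $\tilde O(Nd^2/\epsilon^2+d^4)$, plus one convex program in $d_1d_2$ variables, which we assume is solved exactly.

**Remark 1.** Theorem 3 bounds the number of entries read, not the running time. Its minimizations are convex in part (a). The last minimization in part (b) has size independent of $m$ and $n$, but we do not claim an efficient method for it.

## V. Lower Bounds

Assume $d_1\mid m$ and $d_2\mid n$. Split the rows into $d_1$ equal groups and the columns into $d_2$ equal groups. Let the columns of $U=C$ and $V=R^\top$ be the normalized indicators of these groups. As in [14, Thm. 2], $C$ and $R$ need not be submatrices of $A$. Put $\rho_0=\min(m,n)/\min(d_1,d_2)$, which equals $\rho$ when $m=n$.

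**Theorem 4.** *Consider an adaptive randomized algorithm for these $C,R$ that reads at most $s$ entries and succeeds with probability at least $0.7$ on every $A$.*

*(a) If success means (1), for any $\epsilon>0$, then for an absolute constant $c>0$,*

$$s\ge c\,\min\big(mn,\ d_1d_2\max(1,\rho_0^\alpha\epsilon^{-2})\big).$$

*(b) For every $\theta\in[1,\kappa_p)$ there is $k=k(p,\theta)$ such that the following holds. If $d_1,d_2\ge2k$ and success means $\|A-CZR\|_p\le\theta\,\mathrm{OPT}_p$, then $s\ge\min(nd_1,md_2)/(8k^2)$.*

*Proof.* Let $A_0$ be a random matrix in which each entry is nonzero with probability at most $\gamma$. Suppose no output succeeds on both $A_0$ and $-A_0$. Give the algorithm $\pm A_0$ with a random sign. With probability at least $1-s\gamma$, the entries it would read on the zero matrix all avoid the support of $A_0$. It then fails with conditional probability at least $1/2$. So $(1-s\gamma)/2\le0.3$, that is,

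$$s\ge0.4/\gamma.\tag{14}$$

*(a)* Each of the $d_1d_2$ blocks has $K=mn/(d_1d_2)$ entries. Let $A_0$ be the indicator of a uniformly random $a\times b$ submatrix of a uniformly random block. Then $\gamma=ab/(mn)$, $\|X_*\|_p=ab/\sqrt K$ and $\mathrm{OPT}_p\le\sqrt{ab}$.

If $ab=K$, then $\mathrm{OPT}_p=0$, and (14) gives $s\ge0.4\,d_1d_2$. If $\epsilon<1$, we can choose $a,b$ with $\epsilon^2K<ab\le\max(1,2\epsilon^2K)$, because increasing a side by one at most doubles the area. Then $\|X_*\|_p>\epsilon\,\mathrm{OPT}_p$, and (14) gives $s\ge0.2\min(mn,d_1d_2/\epsilon^2)$. This settles $p\le2$.

For $p>2$, put $\bar s=s/(d_1d_2)\ge0.4$. We may assume $s\le mn/4$, that is, $\bar s\le K/4$. Let $A_{ij}=\xi_{ab}+G_{ij}$ on block $(a,b)$, where all $\xi_{ab}$ and $G_{ij}$ are independent standard Gaussians. Since $\mathbb E\|G\|_\infty\le\sqrt m+\sqrt n$, with probability at least $0.9$,

$$\mathrm{OPT}_p^2\le\|G\|_p^2\le400\,mn\,\min(m,n)^{-\alpha}.\tag{15}$$

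Condition on the algorithm's coins and on the entries it has read, of which $s_{ab}$ lie in block $(a,b)$. The output $X$ is then fixed, and the $\xi_{ab}$ are independent Gaussians of variance $1/(1+s_{ab})$. The entry $(X_*)_{ab}$ is $K^{-1/2}$ times the sum of its block. So these entries are independent Gaussians, with variances at least $(K-s_{ab})^2/(K(1+s_{ab}))$.

At least half of the blocks have $s_{ab}\le2\bar s$, and there the variance is at least $K/(18\bar s)$. Shifting a centered Gaussian makes its absolute value stochastically larger, and $\Pr(\chi_j^2\ge j/100)\ge0.9$ for all $j\ge1$. Hence, with probability at least $0.9$,

$$\|X-X_*\|_p^2\ge\min(d_1,d_2)^{-\alpha}\|X-X_*\|_2^2\ge\min(d_1,d_2)^{-\alpha}\frac{mn}{3600\,\bar s}.\tag{16}$$

The events (1), (15) and (16) occur together with positive probability. This forces $\bar s\ge c\rho_0^\alpha/\epsilon^2$.

*(b)* Choose $T$ with $\|T^\circ\|_p>\theta\|T\|_p$, and pad it with zeros so that all four blocks are $k\times k$. Pick $2k$ distinct row groups uniformly, in random order. Let the first $k$ columns of $F\in\mathbb R^{m\times2k}$ be the columns of $U$ for the first $k$ groups. Let the others be coordinate vectors $e_i$, with one uniform index $i$ from each of the other $k$ chosen groups. Then $F$ has orthonormal columns. Construct $F'\in\mathbb R^{n\times2k}$ independently in the same way, and put $A_0=FT^\circ F'^\top$.

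The matrix $F(T-T^\circ)F'^\top$ has the form $UXV^\top$, so $\mathrm{OPT}_p\le\|T\|_p$ for both signs. On the other hand, every $X$ satisfies

$$\max_\pm\|\pm A_0-UXV^\top\|_p\ge\|A_0\|_p>\theta\|T\|_p.$$

So no output succeeds for both signs. A fixed entry of $A_0$ is nonzero with probability at most

$$\frac{k^2}{nd_1}+\frac{k^2}{md_2}+\frac{k^2}{mn}\le\frac{3k^2}{\min(nd_1,md_2)},$$

and (14) completes the proof. □

**Corollary 4.1.** *Fix $1\le p<2$ and $\theta>1$. Let $m=n$ and $d_1=d_2=d$, where $d$ is a sufficiently large divisor of $n$. The worst-case number of entries needed to obtain $\|A-CZR\|_p\le\theta\,\mathrm{OPT}_p$ with probability $0.7$ is $\Theta(d^2)$ if $\theta>\kappa_p$, and $\Theta(nd)$ if $\theta<\kappa_p$.*

*Proof.* Theorems 2 and 3(a) give the upper bounds. Since $X-X_*=U^\top(UXV^\top-A)V$, a $\theta$-approximation satisfies (1) with $\epsilon=\theta$. Theorem 4 then gives both lower bounds. □

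## VI. Conclusion

The relative-error theorem for the CUR middle factor extends from the Frobenius norm to every Schatten norm. For square matrices, the number of entries needed to approximate $C^+AR^+$ is now known up to logarithms for all $p$. For $p<2$, the cost of every fixed approximation factor $\theta>1$ other than $\kappa_p$ is known up to a constant.

We have not shown that Theorem 3 is optimal in $\epsilon$, or in the dimensions when $p>2$. For $p>2$, our bounds for (1) also leave a gap when $m$ and $n$ are far apart.
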